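# STABILITY OF AN ACCELERATED FORWARD-BACKWARD ALGORITHM WHEN SOME STEPS FAIL ARBITRARILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical stability results for the Forward-Backward algorithm (FB) and FISTA involve the errors of all the steps. We show that, for convex problems having a minimizer, the largest errors can be left out. We construct a deterministic algorithm that uses $N$ inexact FB steps, of which $K$, at unknown positions, may return arbitrary points. It is given $K$ and a bound on the sum of the other errors. If $K\le N^\theta$ for a fixed $\theta<1$, it satisfies, up to a constant, the standard bound for inexact FISTA with the $K$ largest errors deleted. Accuracy is measured by the Moreau envelope, which bounds the objective after one exact FB step. A sufficiently small positive proportion of failures costs an arbitrarily small loss in the exponent. If the usual weighted summability condition holds outside a sufficiently sparse set of steps, a version without fixed horizon converges strongly. The constants are very large, and the results concern complexity.

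**Key-words.** Convex analysis, Forward-Backward, FISTA, inexact proximal operator, fault tolerance.

**Introduction.** We consider, in a real Hilbert space $\mathcal H$, the problem
$$\min_{x\in\mathcal H}F(x):=f(x)+g(x).\tag{0.1}$$
Here $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. We assume that a minimizer exists, but not that $F$ is coercive.

An FB step requires one gradient of $f$ and one proximal map of $g$. Let $\delta_n$ measure the error made in the $n$-th step. Combettes and Wajs [7] proved that FB converges weakly if $\sum\delta_n<\infty$. FISTA [4] keeps its rate $O(1/n^2)$ if $\sum n\delta_n<\infty$, for suitable notions of error [20, 22]. Aujol and Dossal [1] interpolated between these cases. For coercive $F$ and $d\in[0,1]$, the condition $\sum n^d\delta_n<\infty$ gives weak convergence and the ergodic rate $O(n^{-1-d})$, with a slower over-relaxation. Salzo [18] extended the convergence of the inexact iterates to the critical parameters of FISTA, without coercivity.

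All these bounds involve every error. They become useless if, from time to time, an inner solver returns a meaningless point without warning. The monotone version MFISTA [3], whose claimed robustness is recalled in [1], does not solve this problem (see Section 6). To withstand $K$ such failures, one can repeat each step $2K+1$ times, but the bound of FISTA is then multiplied by $K^2$.

We show that this loss can be avoided. The main results are the following.

1. Suppose that the errors of $N$ steps have sum at most $S$ once the $K$ largest are deleted. Given $K$, $S$ and $d\in[0,1]$, our algorithm returns a point $\hat x$ with
$$F_\gamma(\hat x)-\min F\le C^{\frac{\ln N}{\ln(N/K)}}\ \frac{(\|x_0-x^*\|+N^dS)^2}{\gamma N^{1+d}}.$$
Here $\gamma\le1/L$ is the step size, $F_\gamma$ is the Moreau envelope and $C$ is universal (Theorem 3.4). The first factor is bounded when $K\le N^\theta$ with $\theta<1$ fixed.
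2. The cost of failures is therefore almost additive. If the other steps are exact and $\gamma=1/L$, accuracy $\epsilon$ is reached in $O_\kappa\big(\|x_0-x^*\|\sqrt{L/\epsilon}+K^{1+\kappa}\big)$ steps for every $\kappa>0$. This is optimal up to $\kappa$.
3. Suppose that $\sum n^d\delta_n$ converges after deleting a set of indices with $O(n^\theta)$ elements below $n$, where $d$ and $\theta<1$ are known. We then obtain strong convergence and the rate $o(n^{-1-d})$ for $F_\gamma$. Every smaller exponent is compatible with a deleted set of small positive density (Theorem 4.1).

The construction combines known tools. We use the accelerated proximal point method of Güler [10], with the relative errors of Monteiro and Svaiter [14]. It is followed by a variant of the methods of Kim and Fessler [11] and Lee, Park and Ryu [13], which make a subgradient small. Chaining two such methods was proposed in [16], and such chains serve as inner solvers in [12]. Our medians come from Nemirovski and Yudin [15]; they are combined with proximal steps in [8] for stochastic problems. Checking and redoing work at several scales is a classical idea in interactive coding [21], and counting false answers goes back to searching with lies [17].

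Other work on unreliable computations uses probabilistic assumptions on the oracle [5, 23], or a reliable mode of computation [19]. We assume neither. The point of the paper is that a long accelerated computation can end in a certificate which involves a *single* FB step. Repeating this step makes the certificate expensive to falsify, and the argument can be nested with a constant loss per level. To our knowledge, the resulting bounds are new.

Section 1 fixes the notation and Section 2 describes the errors. Section 3 gives the algorithm and its rates, and Section 4 treats the iterates. Section 5 discusses the results and Section 6 gives lower bounds and examples. The technical proofs are in Appendix A.

## 1. Notation and definitions

We fix $x_0\in\mathcal H$ and $\gamma\in\,]0,1/L]$. We denote by $x^*$ the minimizer closest to $x_0$, and we set $F^*=F(x^*)$ and $R=\|x_0-x^*\|$. The notation $h\in\partial_\varepsilon F(z)$ means that $F(u)\ge F(z)+\langle h,u-z\rangle-\varepsilon$ for all $u$.

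The basic operation is an FB step with a shift $w\in\mathcal H$:
$$T(y,w):=\operatorname{Prox}_{\gamma g}\big(y-\gamma\nabla f(y)-w\big).$$
An inexact step may leave the domain of $g$. We therefore measure accuracy with
$$F_\gamma(x):=\min_u F(u)+\frac{\|u-x\|^2}{2\gamma}.$$

Replacing $(f,g)$ by $(\gamma f,\gamma g)$ and $\gamma$ by $1$ does not change $T$. **In the algorithms and proofs we take $\gamma=1$ and $L\le1$.** For $\lambda\ge2$ and $c\in\mathcal H$, we put
$$T_{\lambda,c}(y):=T\big(y,(y-c)/\lambda\big).$$

**Lemma 1.1.**

1. *If $z=T(y,w)$ and $r=y-z$, then $r-w\in\partial_{\|r\|^2/2}F(z)$.*
2. *The map $w\mapsto T(y,w)$ is $1$-Lipschitz.*
3. *The map $T_{\lambda,c}$ is $(1-1/\lambda)$-Lipschitz and has the fixed point $p=\operatorname{Prox}_{\lambda F}(c)$. In particular $\|y-p\|\le\lambda\|y-T_{\lambda,c}(y)\|$.*

*Proof.* We have $r-w-\nabla f(y)\in\partial g(z)$. Convexity and the descent lemma give
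$$f(u)\ge f(z)+\langle\nabla f(y),u-z\rangle-\|r\|^2/2,$$
and the first point follows. The second holds because $\operatorname{Prox}_g$ is nonexpansive.

Since $\nabla f$ is $1$-cocoercive [2], the map $\frac12\mathrm{Id}-\nabla f$ is $\frac12$-Lipschitz. Hence $(1-\frac1\lambda)\mathrm{Id}-\nabla f$ is $(1-\frac1\lambda)$-Lipschitz. The fixed point equation is the optimality condition of $p$. □

With $w=0$, the first point gives $F(z)\le F(u)+\frac12\|y-u\|^2$ for all $u$. Thus
$$F(T(x,0))\le F_\gamma(x),$$
so a bound on $F_\gamma$ is a bound on $F$ after one exact step. If $g=0$, smoothness also gives $F(x)-F^*\le2(F_\gamma(x)-F^*)$.

## 2. Inexact computations and failures

An algorithm has access to $F$ only through *calls*. At the $n$-th call it chooses $(y,w)$ and receives a point $o_n$. The *error* of the call is
$$\delta_n:=\|o_n-T(y,w)\|.$$
Errors are not observed. They may be chosen by an adversary who knows the algorithm.

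Suppose that the gradient has error $e_n$ and that the proximal point has precision $\varepsilon_n$, in any of the three senses (types 0, 1 and 2) of [1, Section 2]. Then $\delta_n\le\gamma\|e_n\|+\sqrt{2\gamma\varepsilon_n}$. In particular our model includes type 0, which is not treated in [1].

**Definition 2.1.** *A finite sequence of calls satisfies $\mathbf H(K,S)$ if there is a set $B$ of at most $K$ calls such that $\sum_{n\notin B}\delta_n\le S$. The calls in $B$ are the failures.*

**Definition 2.2.** *A vote of size $q$ on $T(y,w)$ consists of $q$ calls at $(y,w)$. For each answer, take the smallest closed ball centered at it that contains more than $q/2$ answers, counted with multiplicity. The result of the vote is the first answer whose ball has minimal radius. The error of the vote is the distance from this result to $T(y,w)$.*

This is the median of [15].

**Lemma 2.3.** *Consider a vote of size $q$.*

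1. *If more than $q/2$ of its calls have error at most $\eta$, its error is at most $3\eta$.*
2. *If its calls satisfy $\mathbf H(q/4,\Sigma)$, its error is at most $12\Sigma/q$.*

*Proof.* In the first case the minimal radius is at most $2\eta$. The corresponding ball contains an answer with error at most $\eta$, since two majorities intersect. In the second case, fewer than $q/4$ calls outside $B$ have error larger than $4\Sigma/q$, so the first point applies. □

## 3. Convergence rates in presence of failures

Let $m\ge36$ and $q\ge1$ be integers and let $\bar\delta\ge0$. For $j\ge0$, set
$$\lambda_j=2(m/18)^{2j},\qquad q_j=7q(4m)^j,\qquad \tau_j=6m\,200^j\,\bar\delta.\tag{3.1}$$
The procedure $\mathrm{Solve}_j(c,x)$ approximates $\operatorname{Prox}_{\lambda_jF}(c)$, starting from $x$. It uses *runs* of level $j-1$, whose steps invoke $\mathrm{Solve}_{j-1}$.

---

**Algorithm 1.** $\mathrm{Solve}_j(c,x)$

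Repeat the following *attempt* until it is accepted.

1. Compute a candidate $y$.
   - If $j=0$, start from $y=x$ and, seven times, replace $y$ by the result of a vote of size $q$ on $T_{2,c}(y)$.
   - If $j\ge1$, use Algorithm 2 at level $j-1$, with center $c$ and $\Lambda=\lambda_j$. Make an inertial run of length $m$ from $x$, then a braking run from its output. Let $y$ be the output of the braking run.
2. Let $\tilde z$ be the result of a vote of size $q_j$ on $T_{\lambda_j,c}(y)$. This is the *final vote* of the attempt.
3. Accept, and return $(y,\tilde z)$, if
$$\|y-\tilde z\|\le\frac{\|y-x\|}{18\lambda_j}+\tau_j.\tag{3.2}$$

---

**Algorithm 2.** Runs of level $j$

The data are $c\in\mathcal H$ and $\Lambda\in[2\lambda_j,+\infty]$. Set
$$\Phi=F+\frac{\|\cdot-c\|^2}{2\Lambda},\qquad \frac1s=\frac1{\lambda_j}-\frac1\Lambda.\tag{3.3}$$
The operation $\mathrm{Step}(x',v')$ returns $(y,\tilde z,\tilde h)$, where
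$$(y,\tilde z)=\mathrm{Solve}_j\Big(\lambda_j\Big(\frac{x'}s+v'+\frac c\Lambda\Big),\,x'\Big),\qquad \tilde h=v'+\frac{x'-y}s+\Big(1-\frac1\Lambda\Big)(y-\tilde z).$$

*Inertial run of length $\ell$ from $x$.* Set $\tilde z_0=u_0=x$. For $k=1,\dots,\ell$,
$$(y_k,\tilde z_k,\tilde h_k)=\mathrm{Step}\Big(\frac{(k-1)\tilde z_{k-1}+2u_{k-1}}{k+1},\,0\Big),\qquad u_k=u_{k-1}-\frac{\lambda_jk}2\tilde h_k.$$
The output is $\tilde z_\ell$.

*Braking run from $\tilde z_0$.* Set $\tilde v_0=0$. For $k=1,\dots,m$, with $n_k=m+1-k$,
$$(y_k,\tilde z_k,\tilde h_k)=\mathrm{Step}\Big(\tilde z_{k-1}-s\frac{n_k+1}4\tilde v_{k-1},\ \tilde v_{k-1}\Big),\qquad \tilde v_k=\tilde v_{k-1}+\frac{2(\tilde h_k-\tilde v_{k-1})}{n_k+2}.$$
The output is $y_m$.

---

The inertial run decreases $\Phi$. The braking run turns a small gap in $\Phi$ into a small residual, which test (3.2) can check.

We say that a call is *bad* if its error exceeds $\bar\delta$. A vote is *sound* if fewer than half of its calls are bad. By Lemma 2.3, a sound vote has error at most $3\bar\delta$.

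The *decisive votes* of an attempt of level $j$ are its final vote together with:

- its seven other votes, if $j=0$;
- the final votes of the $2m$ accepted attempts of level $j-1$ that conclude its steps, if $j\ge1$.

**Proposition 3.1.** *An attempt whose decisive votes are sound is accepted, whatever the errors of its other calls.*

*Proof.* See Subsection A.2. □

It follows that each bad call wastes $O(m)$ calls, independently of the number of levels.

**Proposition 3.2.** *At any time during an inertial run of level $J$ and length $\ell$, the number of calls made is at most $2\ell q_J+16m\,b$, where $b$ is the number of bad calls so far.*

*Proof.* Give each rejected attempt of level $i$ the weight $2q_i$. We claim that an execution of $\mathrm{Solve}_j$, finished or not, has made at most $2q_j$ calls plus the total weight of the rejected attempts, of all levels, that it contains.

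An attempt of level $0$ makes at most $7q+q_0=2q_0$ calls. By induction, an attempt of level $j\ge1$ makes at most $2m\cdot2q_{j-1}+q_j=2q_j$ calls, plus the weight of the rejected attempts of lower level inside it. In $\mathrm{Solve}_j$, every attempt except possibly the last is rejected. This proves the claim.

By Proposition 3.1, we can assign to each rejected attempt one of its decisive votes that is not sound. No vote is assigned twice. Indeed, the final vote of an accepted attempt can only be assigned to the attempt directly above it, and any other vote only to its own attempt.

For $j\ge1$ the assigned vote contains at least $q_{j-1}/2=2q_j/(16m)$ bad calls. For $j=0$ it contains at least $q/2\ge2q_0/(16m)$ bad calls. Distinct votes use distinct calls, so the total weight is at most $16m\,b$. □

We now choose the parameters. Let $Q=144^{28}$.

---

**Algorithm 3.** Accelerated FB with failures

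The data are a budget $N$, reals $K>0$, $\bar S\ge0$ and $\alpha\in[\frac12,2]$, and a point $x$. Return $x$ unless $1\le K\le N/Q$. Otherwise set
$$\nu=\frac{\ln N}{\ln(N/K)},\qquad J=\lceil6\nu\rceil-6,\qquad m=\Big\lfloor\tfrac14N^{\frac{\alpha}{2J+12}}\Big\rfloor,\qquad \ell=m^6,$$
$$q=\Big\lfloor\frac N{28\ell(4m)^J}\Big\rfloor,\qquad \bar\delta=\frac{64m\bar S}N,\qquad M=\frac{\lambda_J\ell^2}2.$$
Take $c=x_0$, and either $\Lambda=+\infty$ (*plain version*) or $\Lambda=M/8$ (*anchored version*).

Return the output $\hat x$ of an inertial run of level $J$ and length $\ell$ from $x$. If the run is unfinished after $N$ calls, stop and return $x$.

---

**Proposition 3.3.** *Assume that $1\le K\le N/Q$ and that the calls of Algorithm 3 satisfy $\mathbf H(K,S)$ with $S\le\bar S$. Then the parameters are admissible, the run finishes, and*
$$144^{-14\nu}N^\alpha\le M\le N^\alpha,\qquad J\le7\nu.\tag{3.4}$$
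*Moreover there is a point $z$ such that, for every minimizer $p$ of $\Phi$,*
$$\Phi(z)-\Phi(p)\le\frac{(\|x-p\|+E)^2}M,\qquad \|\hat x-z\|\le\frac E{\sqrt M},\tag{3.5}$$
*where*
$$E=1920\,\frac MN\Big(S+\frac{4\cdot200^J}m\,\bar S\Big).$$

*Proof.* See Subsection A.3. □

**Theorem 3.4.** *There is a universal constant $C$ with the following property. Let $1\le K<N$, $S\ge0$ and $d\in[0,1]$. Run the plain version of Algorithm 3 from $x_0$, with $\alpha=1+d$ and $\bar S=S$. If its calls satisfy $\mathbf H(K,S)$, then*
$$F_\gamma(\hat x)-F^*\le C^{\frac{\ln N}{\ln(N/K)}}\ \frac{(R+N^dS)^2}{\gamma N^{1+d}}.\tag{3.6}$$

*Proof.* Let $\nu=\ln N/\ln(N/K)\ge1$. If $N/K<Q$, then $\hat x=x_0$ and $F_\gamma(x_0)-F^*\le R^2/2$. Since $Q^{2\nu}\ge N^2$, the bound holds as soon as $C\ge Q^2$.

Otherwise, (3.5) with $p=x^*$ gives
$$F_\gamma(\hat x)-F^*\le F(z)-F^*+\tfrac12\|\hat x-z\|^2\le\frac{3(R+E)^2}{2M}.$$
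By (3.4), $E\le3840\cdot200^{7\nu}N^dS$ and $1/M\le144^{14\nu}N^{-1-d}$. □

The following corollaries only require evaluating the first factor in (3.6).

**Corollary 3.5.** *Under the assumptions of Theorem 3.4:*

1. *If $K\le N^\theta$ with $\theta<1$, the first factor in (3.6) is at most $C^{1/(1-\theta)}$. In particular, for $d=1$,*
$$F_\gamma(\hat x)-F^*\le C^{\frac1{1-\theta}}\,\frac{(R+NS)^2}{\gamma N^2}.$$
2. *If $K=\rho N$, this factor is $N^{\ln C/\ln(1/\rho)}$. The exponent tends to $0$ with $\rho$.*

**Corollary 3.6.** *Let $\kappa>0$. Suppose that all calls are exact except at most $K\ge1$ of them. Then $F_\gamma(\hat x)-F^*\le\epsilon$ is reached with*
$$N=O_\kappa\Big(\frac R{\sqrt{\gamma\epsilon}}+K^{1+\kappa}\Big)$$
*calls.*

## 4. Convergence of iterates

To remove the fixed horizon, we split the calls into epochs. Epoch $i\ge0$ consists of the $N_i=2^i$ calls with index in $[2^i,2^{i+1}[$.

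---

**Algorithm 4.** Version without horizon

The data are $d$, $\alpha$ and a sequence $(K_i)$. Set $\hat x_{-1}=x_0$.

In epoch $i$, run the anchored version of Algorithm 3 from $\hat x_{i-1}$, with $N=N_i$, $K=K_i$ and $\bar S=N_i^{-d}$. Denote its output by $\hat x_i$. The remaining calls of the epoch are made at $(x_0,0)$ and ignored.

The iterate $x_n$ is the output of the last epoch completed after $n$ calls.

---

**Theorem 4.1.** *Let $d\in[0,1]$. Assume that there is a set $B$ of indices, unknown to the algorithm, such that*
$$\sum_{n\notin B}n^d\delta_n<+\infty.\tag{4.1}$$

1. *Let $\theta\in[0,1[$, and take $\alpha=1+d$ and $K_i=N_i^{(1+\theta)/2}$. If $|B\cap[1,n]|=O(n^\theta)$, then $(x_n)$ converges strongly to $x^*$ and*
$$F_\gamma(x_n)-F^*=o(n^{-1-d}).$$
2. *For every $\beta\in\,]0,1+d[$ there are $\rho>0$ and $\alpha$, depending only on $\beta$ and $d$, such that the following holds with $K_i=2\rho N_i$. If $\limsup_n|B\cap[1,n]|/n<\rho$, then $(x_n)$ converges strongly to $x^*$ and*
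$$F_\gamma(x_n)-F^*=o(n^{-\beta}).$$

*Proof.* See Subsection A.4. □

## 5. Discussion

When $B$ is empty, (4.1) is implied by the condition used in [1] for approximations of type 1. Theorem 4.1 shows that the trade-off between speed and accuracy found there survives when the condition holds only at most steps. The other errors need not even be bounded. No function value is used, and no call is known to be reliable.

Several limits should be stated.

1. The results concern a new algorithm, not FISTA itself. We have not optimized the constants, and (3.6) is informative only when $N/K$ is very large. We count calls and ignore the cost of computing medians.
2. The algorithm needs bounds on the number of failures and on the remaining errors. Failures are counted per call, so a wrong answer repeated throughout a vote counts each time.
3. Approximations of type 2 are handled only through their distance to the exact point. We do not recover the weaker condition $\sum n^{2d}\varepsilon_n<\infty$ available for them in [1]. We also do not treat the inexact oracles of [9] separately.
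4. We do not know whether the exact rate $O(1/N^2)$ is compatible with a fixed positive proportion of failures.

## 6. Lower bounds and examples

We take $\gamma=1$. The next proposition shows that the power of $N$ in (3.6) is optimal for each $d$, and that the number of calls must grow at least linearly with $K$.

**Proposition 6.1.** *Let $\mathcal H=\mathbb R$, $x_0=0$ and $R>0$. Consider any deterministic algorithm making $N$ calls, with output $\hat x$.*

1. *For $d\in[0,1]$, there are a problem with $|x^*|=R$ and answers satisfying $\mathbf H(0,RN^{-d})$ such that $F_\gamma(\hat x)-F^*\ge R^2/(2N^{1+d})$.*
2. *There are a problem with $|x^*|=R$ and answers satisfying $\mathbf H(\lceil N/2\rceil,0)$ such that $F_\gamma(\hat x)-F^*\ge R^2/4$.*

*Proof.* For the first point, let $a=RN^{-1-d}$, let $g$ be the indicator function of $[-R,R]$, and let $f_\pm(x)=\pm ax$. Answer every call as if $f=0$. For both problems each error is at most $a$. By symmetry assume $\hat x\ge0$. For $f_+$ we then have $F_\gamma(\hat x)\ge-a^2/2$ and $F^*=-aR$. The gap is at least $aR/2$.

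For the second point, let $g=0$ and $f_\pm(x)=\frac12(x\pm R)^2$. Answer $\lfloor N/2\rfloor$ calls according to $f_+$ and the others according to $f_-$. Both problems are admissible, and one of the two gaps $\frac14(\hat x\pm R)^2$ is at least $R^2/4$. □

In infinite dimension, deterministic methods need order $R\sqrt{L/\epsilon}$ gradients in the worst case, even with $g=0$ and no errors [15]. Together with the second point, this shows that Corollary 3.6 is optimal up to $\kappa$, for $\gamma=1/L$ and $\epsilon<LR^2/4$.

We finally show that the monotonicity test of MFISTA does not protect against failures. Given the answer $z_n$ at $y_{n-1}$, MFISTA takes for $x_n$ the better of $z_n$ and $x_{n-1}$. It then sets
$$y_n=x_n+\frac{t_n}{t_{n+1}}(z_n-x_n)+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),$$
where $(t_n)$ is the sequence of FISTA.

Take $f=0$, $g=|\cdot|$ and $x_0=1$. Let $B$ be any infinite set containing $1$, however sparse. As long as $x_n=x_{n-1}=1$ and $z_n>1$, an exact step gives
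$$z_{n+1}-1=\frac{t_n}{t_{n+1}}(z_n-1)-1.$$
A large enough answer at each index of $B$ therefore keeps $z_n>1$ until the next index of $B$. Thus $x_n=1$ for all $n$, although every step outside $B$ is exact.

## Appendix A. Proofs

### A.1. Estimates for the two runs

We consider runs of level $j$ and write $\lambda=\lambda_j$ and $\tau=\tau_j$. By (3.3),
$$2\le\lambda\le s\le2\lambda.$$

To each completed $\mathrm{Step}(x',v')$ we attach exact quantities. Its accepting vote is a vote on $z:=T(y,w)$, where
$$w=\frac{y-x'}s-v'+\frac{y-c}\Lambda.\tag{A.1}$$
We set
$$r=y-z,\qquad \eta=\|\tilde z-z\|,\qquad h=v'+\frac{x'-y}s+\Big(1-\frac1\Lambda\Big)r.\tag{A.2}$$
Then $\|\tilde h-h\|\le\eta$. Since $h=r-w+(z-c)/\Lambda$, Lemma 1.1 gives
$$h\in\partial_{\|r\|^2/2}\Phi(z).\tag{A.3}$$
The next lemma uses only test (3.2), and not the way in which $y$ was found.

**Lemma A.1.** *Let $\bar x,\bar v\in\mathcal H$ and $\zeta,t\ge0$ satisfy*
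$$\|x'-\bar x\|\le s\zeta,\qquad \|v'-\bar v\|\le\zeta,\qquad t\ge\tau+\eta+\zeta.$$
*Set $\xi=h-\bar v$. Then $8\|r\|\le\|\xi\|+9t$, and*
$$\langle\xi,z-\bar x\rangle+2\|r\|^2\le-\frac s2\|\xi\|^2+10st^2.\tag{A.4}$$

*Proof.* By (A.2), $\|y-x'\|\le s(\|h-v'\|+\|r\|)$. Test (3.2) and $s\le2\lambda$ give
$$\|r\|\le\tfrac19(\|h-v'\|+\|r\|)+\tau+\eta.$$
This implies the first claim.

Next, (A.2) and (3.3) give
$$z-x'=-s(h-v')+s(1-1/\lambda)r.$$
Hence $\|z-\bar x+s\xi\|\le s(2\zeta+\|r\|)$. Write $D=\|\xi\|$. Since $s\ge2$, the left side of (A.4) is at most
$$s\big(-D^2+2tD+D\|r\|+\|r\|^2\big)\le\frac s{64}\big(-55D^2+218tD+81t^2\big).$$
We conclude with $218tD\le23D^2+559t^2$. □

**Lemma A.2.** *Let $p$ minimize $\Phi$. A completed inertial run of length $\ell$ from $x$ satisfies*
$$\Phi(z_\ell)-\Phi(p)\le\frac2{\lambda\ell^2}\Big(\|x-p\|+10\lambda\ell\Big(\sqrt\ell\,\tau+\sum_{k=1}^\ell\eta_k\Big)\Big)^2.$$

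*Proof.* Set $a_k=\lambda k/2$ and $A_k=\lambda k(k+1)/4$. Then $A_k=A_{k-1}+a_k$ and $a_k^2\le sA_k$. Let $W_k=\Phi(z_k)-\Phi(p)$ for $k\ge1$. We use the conventions $z_0=x$, $\eta_0=0$ and $A_0W_0=0$.

The point
$$\bar x_k=\frac{A_{k-1}z_{k-1}+a_ku_{k-1}}{A_k}$$
is within $\eta_{k-1}$ of the first argument of the $k$-th step. So Lemma A.1 applies with $\bar v=0$ and $t_k=\tau+\eta_k+\eta_{k-1}$.

Apply (A.3) at $z_{k-1}$ with weight $A_{k-1}$ and at $p$ with weight $a_k$. Then use (A.4):
$$\begin{aligned}A_kW_k-A_{k-1}W_{k-1}&\le A_k\big(\langle h_k,z_k-\bar x_k\rangle+\tfrac12\|r_k\|^2\big)+a_k\langle h_k,u_{k-1}-p\rangle\\&\le-\tfrac12a_k^2\|h_k\|^2+a_k\langle h_k,u_{k-1}-p\rangle+10sA_kt_k^2.\end{aligned}$$
With $V_k=(2A_kW_k+\|u_k-p\|^2)^{1/2}$, this reads
$$2A_kW_k+\|u_{k-1}-a_kh_k-p\|^2\le V_{k-1}^2+20sA_kt_k^2.$$
Now $\|u_k-(u_{k-1}-a_kh_k)\|\le a_k\eta_k$ and $sA_k\le\lambda^2\ell^2$. Therefore
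$$V_k\le\big(V_{k-1}^2+20\lambda^2\ell^2t_k^2\big)^{1/2}+a_k\eta_k.$$
By induction and the triangle inequality in $\mathbb R^2$,
$$V_\ell\le\Big(\|x-p\|^2+20\lambda^2\ell^2\sum_kt_k^2\Big)^{1/2}+\frac{\lambda\ell}2\sum_k\eta_k.$$
It remains to use $(\sum t_k^2)^{1/2}\le\sqrt\ell\,\tau+2\sum\eta_k$, together with $\sqrt{20}\le4.5$ and $2A_\ell\ge\lambda\ell^2/2$. □

**Lemma A.3.** *Consider a completed braking run with $\eta_k\le3\bar\delta$ for all $k$. Let $z_0$ be a point with $\|z_0-\tilde z_0\|\le3\bar\delta$ and $W:=\Phi(z_0)-\min\Phi<\infty$. If $\Lambda<\infty$, then*
$$\|y_m-T_{\Lambda,c}(y_m)\|\le\frac6m\sqrt{\frac W\lambda}+30\tau.$$

*Proof.* With $n_k=m+1-k$, define
$$\mu_k=\frac8{n_k(n_k+1)}\quad(0\le k\le m),\qquad \omega_k=\frac2{n_k+2}\quad(1\le k\le m).$$
Since $\mu_{k-1}=8/((n_k+1)(n_k+2))$, we have
$$\mu_k-\mu_{k-1}=\omega_k\mu_k,\quad \mu_{k-1}\frac{n_k+1}4=\omega_k,\quad \mu_k\le3\mu_{k-1},\quad \omega_k^2\le\frac{\mu_{k-1}}2,\quad \sum_{k=1}^m\mu_{k-1}\le4.\tag{A.5}$$

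Let $v_0=0$, $\xi_k=h_k-v_{k-1}$ and $v_k=v_{k-1}+\omega_k\xi_k$. Then $\|\tilde v_k-v_k\|\le3\bar\delta$, and
$$\mu_kv_k=\sum_{i=1}^k(\mu_i-\mu_{i-1})h_i.\tag{A.6}$$
Set $\bar x_k=z_{k-1}-s\frac{n_k+1}4v_{k-1}$. Lemma A.1 applies to the $k$-th step with $\bar x_k$, $\bar v=v_{k-1}$, $\zeta=3m\bar\delta$ and $t=2\tau$, because $\tau\ge6m\bar\delta$.

Apply (A.3) at $z_{k-1}$ with weight $\mu_{k-1}$ and at $z_m$ with weight $\mu_k-\mu_{k-1}$. Sum over $k$. The values of $\Phi$ telescope to $-\mu_0(\Phi(z_0)-\Phi(z_m))$, which is at least $-\mu_0W$. By (A.6),
$$\sum_k(\mu_k-\mu_{k-1})\langle h_k,z_k-z_m\rangle=-\sum_k\mu_{k-1}\langle v_{k-1},z_k-z_{k-1}\rangle.$$
Using (A.5), we obtain
$$\begin{aligned}-\mu_0W&\le\sum_k\Big(\mu_{k-1}\langle\xi_k,z_k-z_{k-1}\rangle+\frac{\mu_k}2\|r_k\|^2\Big)\\&\le\sum_k\mu_{k-1}\big(\langle\xi_k,z_k-\bar x_k\rangle+2\|r_k\|^2\big)-s\sum_k\omega_k\langle\xi_k,v_{k-1}\rangle.\end{aligned}$$
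We also have
$$2\omega_k\langle\xi_k,v_{k-1}\rangle=\|v_k\|^2-\|v_{k-1}\|^2-\omega_k^2\|\xi_k\|^2.$$
Hence (A.4) and (A.5) give
$$\frac12\|v_m\|^2+\frac14\sum_k\mu_{k-1}\|\xi_k\|^2\le\frac{\mu_0W}s+160\tau^2.$$
As $\mu_{m-1}=4/3$ and $\mu_0\le8/m^2$,
$$\frac12\|v_m\|^2+\frac13\|\xi_m\|^2\le X^2:=\frac{8W}{\lambda m^2}+160\tau^2.\tag{A.7}$$

By (A.1) and (A.2), the shift of the last vote differs from $(y_m-c)/\Lambda$ by at most $\|h_m\|+\|r_m\|$. Lemma 1.1 then gives
$$\|y_m-T_{\Lambda,c}(y_m)\|\le\|h_m\|+2\|r_m\|.$$
Finally, $h_m=v_m+\xi_m/3$ and $8\|r_m\|\le\|\xi_m\|+18\tau$. By Cauchy-Schwarz and (A.7), the last bound is at most
$$\|v_m\|+\tfrac7{12}\|\xi_m\|+\tfrac92\tau\le2X+\tfrac92\tau\le\frac6m\sqrt{\frac W\lambda}+30\tau.\qquad\square$$

### A.2.. Proof of Proposition 3.1

Consider an attempt of $\mathrm{Solve}_j(c,x)$ whose decisive votes are sound, and let $y$ be its candidate. Set $p=\operatorname{Prox}_{\lambda_jF}(c)$ and $\varrho=\|y-T_{\lambda_j,c}(y)\|$. We first prove that
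$$\varrho\le\frac{\|x-p\|}{36\lambda_j}+\frac{\tau_j}4.\tag{A.8}$$

*Case $j=0$.* The map $T_{2,c}$ is $\frac12$-Lipschitz, so $\|y-p\|\le2^{-7}\|x-p\|+6\bar\delta$. Hence
$$\varrho\le\tfrac32\|y-p\|\le\tfrac1{72}\|x-p\|+9\bar\delta.$$
This implies (A.8).

*Case $j\ge1$.* Write $\lambda=\lambda_{j-1}$ and $\tau=\tau_{j-1}$. The runs are well defined because $\lambda_j\ge4\lambda$, and $p$ minimizes their function $\Phi$. All their accepting votes have error at most $3\bar\delta$.

In the inertial run, $\sum\eta_k\le3m\bar\delta\le\tau/2$. By Lemma A.2, the gap $W$ at its last exact point satisfies
$$\sqrt{\frac W\lambda}\le\frac{\sqrt2\,\|x-p\|}{\lambda m}+20\sqrt m\,\tau.$$
We apply Lemma A.3 with this point as $z_0$. Since $m\ge36$,
$$\varrho\le\frac{9\|x-p\|}{\lambda m^2}+50\tau.$$
By (3.1), this is (A.8).

*Conclusion.* Lemma 1.1 gives $\|x-p\|\le\|x-y\|+\lambda_j\varrho$. Inserting this in (A.8) yields
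$$\varrho\le\frac{\|x-y\|}{18\lambda_j}+\frac{\tau_j}2.$$
The final vote has error at most $3\bar\delta\le\tau_j/2$, so (3.2) holds. □

### A.3. Proof of Proposition 3.3

*The parameters.* We have $\nu\ge1$, $6\nu\le J+6\le7\nu$ and $N^{1/\nu}=N/K$. Hence
$$144\le(N/K)^{1/28}\le N^{\frac\alpha{2J+12}}\le(N/K)^{1/6}.$$
It follows that $m\ge36$ and $K\le N/(4^6\ell)$. Moreover $(4m)^{J+6}\le N$, so $q\ge1$. The definition of $q$ then gives
$$N/4\le2\ell q_J\le N/2.\tag{A.9}$$

Since $M=(m/18)^{2J}m^{12}$, we have
$$(m/18)^{2J+12}\le M\le m^{2J+12}.$$
Together with $m\ge\frac18N^{\alpha/(2J+12)}$, this proves (3.4). We also have $M\ge\ell^2$ and $M/8\ge2\lambda_J$, so both versions are well defined.

*The run finishes.* Outside $B$, at most $N/(64m)$ calls are bad. This includes the case $\bar S=0$, where there are none. Also $K<N/(64m)$, so the number $b$ of bad calls satisfies $16m\,b<N/2$. By Proposition 3.2 and (A.9), the number of calls never reaches $N$.

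*The estimate.* By (A.9), $q_J\ge N/(8\ell)\ge4K$. The second point of Lemma 2.3 therefore applies to each of the $\ell$ accepting votes of level $J$, whether or not it is sound. These votes are disjoint, so
$$\sum_{k=1}^\ell\eta_k\le\frac{12S}{q_J}\le\frac{96\ell S}N.$$
Furthermore $\tau_J=384\cdot200^Jm^2\bar S/N$ and $\sqrt\ell=m^3$. Hence
$$10\lambda_J\ell\Big(\sqrt\ell\,\tau_J+\sum_k\eta_k\Big)\le20M\Big(\frac{\tau_J}{m^3}+\frac{96S}N\Big)=E.$$
Lemma A.2 gives the first inequality of (3.5) with $z=z_\ell$. For the second,
$$\|\hat x-z\|=\eta_\ell\le\frac{96\sqrt M\,S}N\le\frac E{\sqrt M}.\qquad\square$$

### A.4. Proof of Theorem 4.1

Let $S_i$ be the sum of the errors outside $B$ in epoch $i$. By (4.1), $N_i^dS_i\to0$. We denote by $M_i$ and $E_i$ the quantities of Proposition 3.3 in epoch $i$, with $S=S_i$. Whenever that proposition applies, (3.4) gives
$$E_i\le1920\,N_i^{\alpha-1-d}\Big(N_i^dS_i+\frac{4\cdot200^J}m\Big).\tag{A.10}$$

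*Case 1.* For large $i$, epoch $i$ contains at most $K_i$ indices of $B$, and $1\le K_i\le N_i/Q$. So Proposition 3.3 applies. Here $\nu=2/(1-\theta)$ and $J$ are constant, while $m\to\infty$. Thus $E_i\to0$, and $M_i/N_i^{1+d}$ is bounded away from zero.

*Case 2.* Choose $\alpha$ with $\max(\beta,\frac12)<\alpha<1+d$. Now $\nu=\ln N_i/\ln(1/(2\rho))$. We can therefore choose $\rho\le1/(2Q)$ so small that, for all $i$,
$$144^{14\nu}\le N_i^{\alpha-\beta},\qquad 200^{7\nu}\le N_i^{(1+d-\alpha)/2}.$$
For large $i$, epoch $i$ contains at most $2\rho N_i$ indices of $B$, and Proposition 3.3 applies. By (3.4) and (A.10), $M_i\ge N_i^\beta$ and $E_i\to0$.

*Strong convergence.* Let $\Phi_i=F+4\|\cdot-x_0\|^2/M_i$, and let $p_i$ be its minimizer. The inequality $\Phi_i(p_i)\le\Phi_i(x^*)$ shows that $\|p_i-x_0\|\le R$ and $F(p_i)\to F^*$. Every weak cluster point of $(p_i)$ is thus a minimizer within distance $R$ of $x_0$, and so equals $x^*$. Weak convergence and the bound $\|p_i-x_0\|\le\|x^*-x_0\|$ imply that $p_i\to x^*$ strongly.

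Let $z_i$ be the point given by Proposition 3.3. The function $\Phi_i$ is $8/M_i$-strongly convex, so (3.5) gives
$$\|z_i-p_i\|\le\tfrac12\big(\|\hat x_{i-1}-p_i\|+E_i\big),\qquad \|\hat x_i-z_i\|\le E_i/\sqrt{M_i}.$$
Consequently
$$\|\hat x_i-x^*\|\le\tfrac12\|\hat x_{i-1}-x^*\|+o(1).$$
Both $\hat x_i$ and $z_i$ therefore converge strongly to $x^*$, whatever happened in the first epochs.

*Rate.* From (3.5) and $\Phi_i(p_i)\le\Phi_i(x^*)$,
$$M_i\big(F_\gamma(\hat x_i)-F^*\big)\le\big(\|\hat x_{i-1}-p_i\|+E_i\big)^2+4\big(R^2-\|z_i-x_0\|^2\big)+\tfrac12E_i^2.$$
The right side tends to $0$. If $i$ is the last epoch completed after $n$ calls, then $N_i\ge n/4$. The lower bounds on $M_i$ now give the two rates. □

## REFERENCES

[1] J.-F. Aujol and C. Dossal. Stability of over-relaxations for the Forward-Backward algorithm, application to FISTA. *SIAM J. Optim.*, 25(4), 2015.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

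[3] A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.*, 18(11), 2009.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1), 2009. See [6] for the convergence of the iterates.

[5] A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[6] A. Chambolle and C. Dossal. On the convergence of the iterates of the "Fast Iterative Shrinkage/Thresholding Algorithm". *J. Optim. Theory Appl.*, 166, 2015.

[7] P. L. Combettes and V. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Model. Simul.*, 4(4), 2005.

[8] D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang. From low probability to high confidence in stochastic convex optimization. *J. Mach. Learn. Res.*, 22, 2021.

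[9] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

[10] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 2(4), 1992.

[11] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 188, 2021.

[12] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

[13] J. Lee, C. Park, and E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.

[14] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23(2), 2013.

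[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.*, 36(4), 2021.

[17] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *J. Comput. System Sci.*, 20(3), 1980.

[18] S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

[19] P. Sao and R. Vuduc. Self-stabilizing iterative solvers. *Proc. ScalA*, 2013.

[20] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.

[21] L. J. Schulman. Communication on noisy channels: a coding theorem for computation. *Proc. FOCS*, 1992.

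[22] S. Villa, S. Salzo, L. Baldassarre, and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM J. Optim.*, 23(3), 2013.

[23] S. Zhang, S. Liao, C. Han, and T. Guo. Safeguarded accelerated adaptive search under unreliable gradient oracles. arXiv:2604.15526, 2026.
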